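\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\cl}{cl}

\title{The Cost of Converting Between Models of\\ Cake-Cutting Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldberg and Iaru introduced \emph{branch choice} (BC) protocols for dividing a whole cake, and converted several other kinds of protocol into them without changing the envy bounds that each agent can guarantee. Their conversions enlarge a protocol exponentially or worse.

We prove that four of these conversions cannot be made polynomial. For protocols with $s$ nodes and $O(s)$ agents, turning a directed acyclic graph into a tree can require $2^{\Omega(s)}$ nodes, which is tight. The same lower bound holds for converting a generalised cut and choose protocol whose pieces may contain earlier cuts. Converting an extended BC protocol to an ordinary one, or moving all cuts of a BC protocol before its choices, can require $2^{\Omega(\sqrt{s})}$ nodes. We also carry out these last two conversions together with at most $2^s$ nodes and no new leaves, provided the endpoints of each named interval have a fixed order. This replaces a factorial bound. Among conversions that produce polynomially many leaves, its exponent is optimal up to a logarithmic factor.
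\end{abstract}

\section{Introduction}

A cake-cutting protocol is a set of rules by which agents share a divisible good that they value differently. It is usually judged by what one agent can secure however the others behave. In cut-and-choose, for instance, either agent can make sure of not envying the other.

Br\^anzei et al.~\cite{BCKP} formalised such rules as \emph{generalised cut and choose} (GCC) protocols. Goldberg and Iaru~\cite{GI} proposed the simpler \emph{branch choice} (BC) protocols, which are trees where an agent either cuts one specified piece or selects a branch. They call two protocols \emph{strongly envy-equivalent} when each agent can secure the same simultaneous envy bounds in both. Up to this equivalence, they show that BC protocols can express GCC protocols, protocols drawn as directed acyclic graphs (DAGs), and \emph{extended} BC protocols, which may ignore earlier cuts. They also show that all cuts can be made before any choice.

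These conversions produce very large trees, but the estimates in~\cite{GI} concern only the particular constructions used there. An equivalent protocol need not resemble the original in its moves or its allocations, so the estimates leave open whether small equivalent protocols always exist.

We show that they do not. In the following table, $s$ is the number of nodes of the given protocol. Each lower bound is attained by protocols with $O(s)$ agents, and applies to every equivalent protocol of the target kind.

\begin{center}
\begin{tabular}{llll}
\hline
Conversion & Lower bound & Upper bound & Theorems\\
\hline
DAG to BC or extended BC & $2^{\Omega(s)}$ & $2^s$, by~\cite{GI} & \ref{thm:dag}\\
BC to BC with cuts before choices & $2^{\Omega(\sqrt s)}$ & $2^s$ & \ref{thm:upper}, \ref{thm:first}\\
Extended BC to BC & $2^{\Omega(\sqrt s)}$ & $2^s$ & \ref{thm:upper}, \ref{thm:ext}\\
GCC to BC or extended BC & $2^{\Omega(s)}$ & & \ref{thm:gcc}\\
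\hline
\end{tabular}
\end{center}

In the third row, the endpoints of each named interval are assumed to have a fixed order. The upper bound there improves on the $\Theta(s!)$ blowup of~\cite[Theorem 2]{GI}, a step that their conversion for the second row also uses. In the last row, GCC pieces may contain earlier cuts. Under that reading, \cite[Corollary 9]{GI} converts extended BC protocols to GCC protocols in polynomial time, and the authors observe that their argument does not reverse. Our bound shows that no polynomial reverse conversion exists.

We do not close the gap between $\sqrt s$ and $s$ in the middle rows. What we prove for them is a trade-off between cuts and leaves. It shows that a conversion producing polynomially many leaves, as ours does, must sometimes make $2^{\Omega(s/\log s)}$ cuts.

\subsection{Related Work}

The closest work is~\cite{GI}, which supplies the models and the notion of equivalence, and asks whether protocols can be replaced by smaller equivalent ones. We know of no earlier lower bound for these conversions.

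Most complexity results in cake cutting count the queries needed for a fixed fairness goal. Edmonds and Pruhs~\cite{EP} prove a lower bound for proportionality, and Cseh and Fleiner~\cite{CF} treat unequal shares. Recent preprints give single-exponential~\cite{YB} and polynomial~\cite{Aziz} upper bounds for envy-freeness. Br\^anzei and Nisan~\cite{BN} count bits of communication. These measures describe a single run, whereas we measure the whole protocol.

Several of our tools come from proof complexity. Bounding a tree by repeatedly entering its smaller subtree is the idea behind the game of Pudl\'ak and Impagliazzo~\cite{PI}. Two of our examples encode the search for a falsified clause~\cite{LNNW} in an expanding random formula~\cite{CS,BW}. We use closures in the manner of Alekhnovich and Razborov~\cite{AR}, and XOR substitution followed by a random restriction, as in~\cite{BS}. Resolution lower bounds do not apply directly, because an agent can spread its value over many pieces that are then treated differently. Finally, our upper bound has an agent cut every existing piece, a device familiar from Fink's protocol~\cite{Fink}, and it moves cuts above choices as in~\cite[Theorem 4]{GI}.

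\section{Background}

\subsection{Setting}

The cake is $[0,1]$, and all of it must be allocated. Agent $i$ has a non-negative, additive, divisible valuation $V_i$ with $V_i[0,1]=1$, and receives a finite union of intervals $X_i$, possibly empty. Its \emph{envy} towards $j$ is $\max(V_i(X_j)-V_i(X_i),0)$. We write $|X|$ for the length of a piece. Logarithms are to base $2$.

\subsection{Models of Cake-Cutting Protocols}

The \emph{size} of a protocol is its number of nodes. We use the four models of~\cite{GI}.

\begin{itemize}
\item A \emph{BC protocol} is a finite rooted tree. The cuts above a node divide the cake into \emph{cells}, identified by their left-to-right order. At a \emph{cut node}, a specified agent splits a specified cell into two \emph{parts}, either of which may have length zero. At a \emph{choose node}, a specified agent selects one of at least two children. A \emph{leaf} assigns each cell to an agent. The protocol has \emph{cuts before choices} if no cut node lies below a choose node.

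\item A \emph{DAG protocol} has the same kinds of node, but paths with equally many cuts may merge.

\item In an \emph{extended BC protocol}, cut nodes and leaves name intervals $[x,y]$ whose endpoints are $0$, $1$ or earlier cuts. Other cuts may lie inside them. We require $x\le y$ in every play reaching the node. This is explicit in~\cite{GI} for leaves, and we adopt it for cut nodes too. It holds for all BC protocols and for the factorial example in~\cite{GI}. The intervals at a leaf always partition the cake.

\item In a \emph{GCC protocol}, an agent either cuts inside, or takes, one interval from a list. If-else nodes branch on the order of the cuts and on earlier selections. We use the more extensive reading of~\cite[Remark 1]{GI}, in which listed intervals may contain earlier cuts, as they do in the examples of~\cite{BCKP}.
\end{itemize}

A cell is a formal object determined by the tree, and only its endpoints depend on the play. We say that a cell \emph{lies in} another if it equals it or is obtained from it by further cuts.

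\subsection{Equivalence of Cake-Cutting Protocols}

A strategy specifies a move for every history at which the agent is to act. An agent can \emph{guarantee} a property if, whatever its valuation, it has a strategy that achieves the property against all moves of the others.

For protocols with the same agents, we say that $\cQ$ \emph{preserves} $\cP$ if every system of simultaneous bounds on its own envy that an agent can guarantee in $\cP$ can also be guaranteed in $\cQ$. Strong envy-equivalence means that each protocol preserves the other. Our lower bounds assume only that $\cQ$ preserves $\cP$, so they also cover conversions that improve the guarantees.

\section{The Cost of Conversion}

Section~\ref{sec:upper} gives the upper bound, and Section~\ref{sec:tools} collects three lemmas about BC protocols. Sections~\ref{sec:dag} to~\ref{sec:gcc} prove the four lower bounds.

\subsection{A Conversion That Adds No Leaves}\label{sec:upper}

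The factorial in~\cite{GI} comes from branching on the cell in which each cut falls. We avoid this by letting the agent cut all the cells.

\begin{theorem}\label{thm:upper}
Let $\cP$ be an extended BC protocol with $s$ nodes, of which $c$ are cut nodes. There is a strongly envy-equivalent BC protocol $\cQ$ with cuts before choices, the same number of leaves, and size $2^c-1+(s-c)\le 2^s$.
\end{theorem}

\begin{proof}
\textbf{Construction:} Number the cut nodes so that ancestors come first, and let node $t$ place $x_t$ in $[\ell_t,r_t]$. A \emph{placement} of the first $t$ cuts gives each of them a position in its interval, regardless of which branch it belongs to. A word $w\in\{0,1\}^t$ defines a placement by putting $x_j$ at $r_j$ if $w_j=1$ and at $\ell_j$ otherwise. In this placement, every endpoint $x$ has a position $x(w)\in\{0,1\}$.

The protocol $\cQ$ begins with $c$ rounds. Before round $t$, its cells are labelled by $\{0,1\}^{t-1}$. The agent who controls node $t$ cuts every cell $w$ into parts $w1$ and $w0$. After these $2^c-1$ cuts comes the tree of $\cP$ with its cut nodes contracted. For each leaf and each $w\in\{0,1\}^c$, exactly one interval $[x,y]$ named at the leaf has $x(w)=0$ and $y(w)=1$. Its recipient gets cell $w$.

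\textbf{Equivalence:} Fix an agent $i$ with valuation $V$. Say that the cells after round $t$ \emph{match} a placement of the first $t$ cuts if
\[
V[0,x]=\sum_{w\in\{0,1\}^t}V(w)\,x(w)\qquad\text{for all }x\in\{0,1,x_1,\dots,x_t\}.
\]
Suppose this holds before round $t$. The round leaves the old sums unchanged, and the sum for $x_t$ equals
\[
V[0,\ell_t]+\sum_{w\in\{0,1\}^{t-1}}V(w1)\bigl(r_t(w)-\ell_t(w)\bigr).
\]
Each difference is $0$ or $1$, and each $V(w1)$ ranges freely over $[0,V(w)]$. So the possible values of this expression are exactly those between $V[0,\ell_t]$ and $V[0,r_t]$. Thus every position of $x_t$ is matched by some way of playing the round, and conversely.

Regard both protocols as games between $i$ and the coalition of all other agents. Either side can transfer a strategy from $\cP$ to $\cQ$ by maintaining a matching placement. In the opponent's rounds, it records a matching position. In its own rounds and at its own choose nodes, it consults its strategy at the corresponding node of $\cP$, using the recorded positions of the cuts above that node. At the leaf, the cells assigned through $[x,y]$ have total value $\sum_w V(w)(y(w)-x(w))=V[x,y]$. Hence the vector $(V(X_j))_j$ is one that the original strategy permits in $\cP$.

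Games of bounded length and perfect information are determined. So, for any set of value vectors, either $i$ can force the outcome of $\cP$ into the set or the coalition can force it outside. The same side then wins in $\cQ$.
\end{proof}

\subsection{Guarantees in BC Protocols}\label{sec:tools}

When analysing a protocol $\cQ$ that preserves one of our examples, we let every agent value pieces by length, and ``guarantee'' refers to that valuation. We write $L$ for the number of leaves of $\cQ$ and $K$ for the largest number of cells at a leaf. The size is at least $\max(K,L)$.

A choice is \emph{light} if the selected child has at most half of the leaves below the current node. Every choose node offers a light choice, and a path contains at most $\log L$ of them.

\begin{lemma}\label{lem:pair}
In a BC protocol, let $p$ and $q$ follow strategies that guarantee no envy towards each other. In any play in which neither makes a choice, $|X_p|=|X_q|=0$.
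\end{lemma}

\begin{proof}
Fix the path of the play. Define $f_p$ on the cells along this path, working upwards. A cell at the leaf has value $1$ if it goes to $p$, value $-1$ if it goes to $q$, and value $0$ otherwise. A cell cut by $p$ has the larger value of its two parts, and a cell cut by anyone else has the smaller. Define $f_q$ symmetrically. At most one of the two functions takes a maximum at any cut, so $f_p+f_q\le0$ by induction.

At each moment of the play, let $F_p=\sum_\alpha|\alpha|f_p(\alpha)$, summed over the current cells. Suppose that $F_p<0$ at some moment. The other agents could continue along the path and put the whole length of each cell they cut into a part with smaller $f_p$. No move would then increase $F_p$, and at the leaf $p$ would envy $q$. Hence $F_p\ge0$ throughout, and likewise $F_q\ge0$. It follows that $F_p=F_q=0$ throughout, and that $f_q=-f_p$ on cells of positive length.

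We claim that both functions vanish on such cells. This holds for the initial cell. When a cell of positive length is cut, we may assume by symmetry that $p$ is not the cutter. Both parts then have $f_p\ge0$, and $F_p$ stays zero, so a part of positive length has $f_p=0$. At the leaf, the claim is the statement of the lemma.
\end{proof}

An agent who gets nothing in $\cP$ might get cake in $\cQ$, and this would make its envy bounds easier to meet. To rule this out, we add \emph{observers} to our examples. These are agents who never move and never receive anything in $\cP$.

\begin{lemma}\label{lem:prune}
Let the BC protocol $\cQ$ preserve $\cP$. Let $E$ be a set of agents who never receive anything in $\cP$, containing a set $O$ of at least $\log L+2$ observers. Then there is a BC protocol $\cQ'$ that assigns no cell to $E$, and in which every agent outside $O$ keeps its guarantees. Neither $K$ nor $L$ increases, and if $\cQ$ has cuts before choices then so does $\cQ'$.
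\end{lemma}

\begin{proof}
Each observer has a strategy in $\cQ$ that guarantees no envy towards $E$. At each choose node of an observer, keep just one light child. Let the observers cut according to their strategies, and let everyone else bisect. This fixes a length for every cell in the remaining tree. Call a cell \emph{void} if that length is zero.

On the path to any remaining leaf, at least two observers make no choice, so they have followed their strategies throughout. They receive length zero by Lemma~\ref{lem:pair}. As they envy nobody in $E$, every cell assigned to $E$ is void.

Form $\cQ'$ by deleting the void cells, and contracting the observers' choose nodes and all cut nodes with a void part. A contracted cut either splits a void cell or belongs to an observer. So a play of $\cQ'$ is a play of $\cQ$ in which the observers keep every void cell at length zero. The strategies of the other agents therefore carry over.
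\end{proof}

A \emph{plan} for agent $u$ marks one child at each of its choose nodes and one part at each of its cut nodes. A cell $\alpha$ at a leaf \emph{obeys} the plan if the path takes the marked child at every choice of $u$, and $\alpha$ lies in the marked part whenever $u$ cuts a cell in which $\alpha$ lies.

\begin{lemma}\label{lem:plan}
Suppose that a BC protocol assigns no cell to $u$, and that $u$ can guarantee no envy towards a set $F$ of agents. Then $u$ has a plan such that no cell obeying it is assigned to $F$.
\end{lemma}

\begin{proof}
Let $u$ follow its strategy while the others bisect and choose arbitrarily. Each node is reached by at most one such history. At the nodes of $u$ that are reached, mark the child it selects or a longer part of its cut. Mark the rest arbitrarily. An obeying cell has positive length in one of these plays, so it cannot go to $F$.
\end{proof}

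\subsection{BC Protocols Represented as Directed Acyclic Graphs}\label{sec:dag}

Unfolding a DAG as in~\cite[Theorem 1]{GI} gives one node for each path from the root, and hence at most $2^s$ nodes. This is optimal up to the constant in the exponent.

\begin{theorem}\label{thm:dag}
For every $m\ge1$ there is a DAG protocol with $7m$ nodes and $2m+1$ agents such that every extended BC protocol preserving it has at least $2^{m/2}$ leaves.
\end{theorem}

\begin{proof}
\textbf{Construction:} Agent $A$ cuts the cake from left to right into $m$ intervals. For $t=1,\dots,m$, agent $p_t$ cuts interval $t$ in two, and $q_t$ selects one of the two parts at a choose node. Then $q_t$ cuts the selected part, $p_t$ cuts the other, and the branches merge. At the single leaf, the left subpart of each of these two parts goes to $p_t$ and the right subpart to $q_t$. There are $(m-1)+6m+1$ nodes.

Whoever cuts one of the two parts can take all of it. So $p_t$ and $q_t$ can each guarantee no envy towards the other, as in cut-and-choose, and neither ever envies $A$. By making equal intervals, $A$ guarantees envy at most $1/m$ towards everyone.

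\textbf{Lower bound:} By Theorem~\ref{thm:upper}, it suffices to consider a preserving BC protocol. Suppose $L<2^{m/2}$. Let all agents follow strategies for the guarantees above, except that agents other than $A$ always make light choices. Fewer than $m/2$ pairs make a choice. The remaining pairs receive length zero by Lemma~\ref{lem:pair}, and they do not envy $A$, so $|X_A|=0$. By $A$'s guarantee, nobody receives more than $1/m$. But fewer than $m$ agents receive positive length, so the cake is not all allocated, a contradiction.
\end{proof}

\subsection{The ``Cuts Before Choices'' Form}\label{sec:first}

The next example makes only one cut in each play, but the identity of the cutter depends on the choices.

\begin{theorem}\label{thm:first}
For every $m\ge1$ there is a BC protocol with $5m+4$ nodes and $4m+3$ agents such that every BC protocol with cuts before choices that preserves it satisfies
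\[
\log(2K)\cdot\log(2L)\ge m.
\]
\end{theorem}

\begin{proof}
\textbf{Construction:} There are agents $v_1,\dots,v_m$, pairs $(p_t,q_t)$ for $1\le t\le m+1$, and $m+1$ observers. We call $t$ the \emph{index} of $v_t$, $p_t$ and $q_t$. The agents $v_1,v_2,\dots$ choose in turn whether to stop or pass. If $v_t$ stops, pair $t$ divides the whole cake by cut-and-choose, which takes four nodes. If all pass, pair $m+1$ does so.

The members of each pair can guarantee no envy towards each other. By passing, $v_t$ guarantees no envy towards pair $t$. By stopping, it guarantees no envy towards any later pair.

\textbf{Cells that the pairs can reach:} Take a preserving protocol with cuts before choices. We may assume $\log L\le m-1$, as otherwise the bound is immediate. By Lemma~\ref{lem:prune}, we may then assume that only the pairs receive cells. Lemma~\ref{lem:plan} gives plans $\mathrm{pass}_t$ and $\mathrm{stop}_t$ for the two guarantees of $v_t$. Fix strategies for the members of every pair.

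Since the cuts come first, the cells form a single binary tree with at most $K$ final cells. Let $S_t$ be the set of cells that have positive length in some play where both members of pair $t$ follow their strategies. It contains the initial cell and has two further properties.
\begin{enumerate}
\item[(i)] If a cell of $S_t$ is cut, at least one part is in $S_t$. Both parts are if the cutter is outside pair $t$, since the cutter could bisect.
\item[(ii)] If a leaf assigns a cell of $S_t$ to pair $t$, then its path contains a choice by that pair. Otherwise, after cuts that give the cell positive length, the other agents could move to this leaf, contrary to Lemma~\ref{lem:pair}.
\end{enumerate}
Put $S=\bigcap_t S_t$. By (i), if pair $t$ cuts a cell of $S$, then a part is in $S$ exactly when it is in $S_t$, and at least one part is. If an agent outside all the pairs cuts it, both parts are in $S$.

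\textbf{Selecting cells:} Let $c=\lfloor\log L\rfloor+1$, and suppose for a contradiction that $c\log K<m$. We make $c$ walks down the tree of cells, staying in $S$, and build sets of indices $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_c$. Walk $j$ starts at the initial cell with $U_j=U_{j-1}$, and at each cell uses the first rule that applies.
\begin{enumerate}
\item If only one part is in $S$, take it.
\item If the cutter is $v_w$ with $w\in U_{j-1}$, take the part marked by $\mathrm{pass}_w$.
\item Take a part containing at most half of this cell's final cells, and add the cutter's index, if it has one, to $U_j$.
\end{enumerate}
Let $\alpha_j$ be the final cell of walk $j$. Each walk uses rule 3 at most $\log K$ times, so some $t\le m$ is not in $U_c$. Then $v_t$ cuts no cell on any walk. Also, whenever pair $t$ cuts a cell on a walk, the part that the walk does not take is outside $S_t$.

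\textbf{The play:} Give walk $j$ weight $2^{j-1}/(2^c-1)$, and let pair $t$ follow its strategies. The other agents cut so that the length of every cell is the total weight of the walks through it. The cuts of pair $t$ maintain this too, because cells outside $S_t$ get length zero. At choose nodes, $v_t$ follows $\mathrm{stop}_t$, every other $v_w$ follows $\mathrm{pass}_w$, and the pairs other than $t$ make light choices.

The guarantees of pair $t$ give $|X_{p_t}|=|X_{q_t}|$. Different sets of walks have different weights, so both lengths are zero. Each $\alpha_j$ therefore goes to a pair $w_j\ne t$. It obeys $\mathrm{stop}_t$, so $w_j<t$.

The cell $\alpha_j$ cannot obey $\mathrm{pass}_{w_j}$, although all choices of $v_{w_j}$ follow that plan. So walk $j$ used rule 3 at a cut by $v_{w_j}$, which means that $w_j\in U_j\setminus U_{j-1}$. Thus $w_1,\dots,w_c$ are distinct. By (ii), each of these pairs makes a choice. The path then has $c>\log L$ light choices, a contradiction.
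\end{proof}

\subsection{Extended BC Protocols}\label{sec:ext}

In an extended protocol, many agents can each commit to a bit by cutting the whole cake, without any branching. We use this to let a referee exploit an unsatisfiable formula. We first prove two lemmas about the formula, by standard arguments~\cite{CS,BW,AR}. Put $\varepsilon=10^{-7}$.

\begin{lemma}\label{lem:formula}
For all large $m$ there is an unsatisfiable CNF formula $\Phi$ with $m$ variables and $100m$ clauses, each on seven distinct variables, such that any $i\le\varepsilon m$ clauses together contain at least $5i$ variables.
\end{lemma}

\begin{proof}
Draw the clauses independently and uniformly. The formula is satisfiable with probability at most $2^m(127/128)^{100m}<0.92^m$. The second property fails with probability at most
\[
\sum_{1\le i\le\varepsilon m}\binom{100m}{i}\binom{m}{5i}\Bigl(\frac{5i}{m}\Bigr)^{7i}
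\le\sum_{1\le i\le\varepsilon m}\Bigl(\frac{2500\,e^6\,i}{m}\Bigr)^i
\le\sum_{i\ge1}0.11^i<\frac12.\qedhere
\]
\end{proof}

A clause is \emph{inside} a set of variables if all seven of its variables belong to the set. The set is \emph{closed} if every other clause has at most two variables in it. Intersections of closed sets are closed, so every set $Y$ has a least closed superset $\cl(Y)$. Call $Y$ \emph{small} if $|Y|\le\varepsilon m-1$.

A partial assignment is \emph{good} if its domain is the closure of a small set and it satisfies every clause inside its domain. It is \emph{robust} if, in addition, each such clause has at least three true literals. The empty assignment is robust.

\begin{lemma}\label{lem:closure}
Let $X=\cl(Y)$ with $Y$ small. Then $|X|\le5|Y|$. Moreover, let $g$ be robust with domain $G$, and let $h$ be good with domain $H$.
\begin{enumerate}
\item[(a)] If $G\subseteq X$, then $g$ extends to a robust assignment on $X$.
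\item[(b)] If $H\subseteq X$, then $h$ extends to a good assignment on $X$ that agrees with $g$ on $(X\setminus H)\cap G$.
\item[(c)] The assignment equal to $h$ on $H$ and to $g$ on $G\setminus H$ falsifies no clause.
\end{enumerate}
\end{lemma}

\begin{proof}
We obtain $X$ from $Y$ by repeatedly adding the missing variables of a clause that has between three and six variables in the current set. After $|Y|+1$ steps, the clauses used would contain at most $|Y|+4(|Y|+1)$ variables, contrary to Lemma~\ref{lem:formula}. So $|X|\le5|Y|$. It follows that at most $|Y|$ clauses are inside $X$, and Lemma~\ref{lem:formula} applies to every set of them.

For (a), any $i$ clauses inside $X$ but not inside $G$ contain at least $5i-2i=3i$ variables outside $G$. By Hall's theorem, each such clause can be given three of these variables for itself. Set them to make its literals true.

A clause inside $G$ but not inside $H$ has a literal outside $H$ that is true under $g$. A clause inside neither set has at most four variables in $G\cup H$. This proves (c).

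For (b), first copy $g$ on $(X\setminus H)\cap G$. By the previous paragraph, only clauses inside neither $G$ nor $H$ remain to be satisfied. Any $i$ of them contain at least $5i-4i=i$ variables outside $G\cup H$, so Hall's theorem applies again.
\end{proof}

For each variable $y$ we introduce two agents, its \emph{holders}. Each holder will have a bit, and $y$ is read as the XOR of the two bits. A \emph{pattern} $\pi$ consists of a clause and an assignment of bits to its fourteen holders that makes it false. There are $2^7\cdot100m$ patterns. Since $\Phi$ is unsatisfiable, every assignment of bits to all the holders contains one.

\begin{theorem}\label{thm:ext}
For all large $m$ there is an extended BC protocol with $\Theta(m)$ nodes and agents such that every BC protocol preserving it satisfies
\[
\log(4KL)\cdot\log(4L)=\Omega(m).
\]
\end{theorem}

\begin{proof}
\textbf{Construction:} Besides the holders, there are a referee $A$, a recipient $r_\pi$ for each pattern, a recipient $r_u$ for each holder, a further recipient $z$, and $m$ observers.
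\begin{enumerate}
\item Each holder $u$ cuts $[0,1]$ into a left interval $I_u^0$ and a right interval $I_u^1$.
\item The referee chooses a pattern $\pi$.
\item The fourteen holders of $\pi$ choose in turn whether to accept or object. If all accept, $r_\pi$ gets the cake. At the first objection, by $u$ say, $r_u$ gets $I_u^{\pi(u)}$ and $z$ gets the rest.
\end{enumerate}

For either bit $b$, holder $u$ can make $I_u^b$ the whole cake and object exactly when $\pi(u)\ne b$. This guarantees no envy towards
\[
F_u^b=\{r_u\}\cup\{r_\pi:\pi(u)=1-b\}.
\]
The referee can give each holder the bit of its more valuable interval, and choose a pattern contained in these bits. This guarantees envy at most $1/2$ towards $z$.

Take a preserving BC protocol, and put
\[
d=\lceil3\log(4KL)\rceil,\qquad k=\lceil3\log(4L)\rceil.
\]
Suppose for a contradiction that $16dk\le\varepsilon m-1$. Then Lemma~\ref{lem:prune} applies, so we may assume that only recipients get cells. We will make $z$ receive at least $2/3$ against any strategy of $A$.

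\textbf{Records:} Let $\sigma_u^b$ be the plan that Lemma~\ref{lem:plan} gives for $F_u^b$. A node of holder $u$ is a \emph{query} if $\sigma_u^0$ and $\sigma_u^1$ mark it differently. The child or part marked by $\sigma_u^b$ represents the \emph{answer} $(u,b)$, and the query \emph{involves} the variable that $u$ holds.

For a cell $\alpha$ at some node, the \emph{relevant} earlier nodes are all the choose nodes, and the nodes that cut a cell in which $\alpha$ lies. The \emph{record} of $\alpha$ is the set of answers that it follows at relevant queries. Call $\alpha$ \emph{regular} if it follows at least one of the two marks at every relevant node of a holder.

A regular cell at a leaf obeys $\sigma_u^b$ unless its record contains $(u,1-b)$. So it can go to $r_u$ only if its record contains both answers of $u$, and to $r_\pi$ only if its record contains $\pi$. Hence:
\begin{itemize}
\item[$(*)$] A regular cell at a leaf goes to $z$ if its record has at most one answer for each holder and contains no pattern.
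\end{itemize}

\textbf{Making records short:} Independently for each variable $y$, pick one of its holders and a bit $\rho(y)$, both uniformly at random. Call that holder \emph{fixed}. A set of answers is \emph{compatible} if every answer in it by a fixed holder equals the corresponding $\rho(y)$. A set involving $j$ variables is compatible with probability at most $(3/4)^j\le2^{-j/3}$.

There are at most $KL$ records at leaves, and $KL\,2^{-d/3}+L\,2^{-k/3}\le1/2$. So we can fix the random selections to have two properties:
\begin{itemize}
\item every compatible record involves fewer than $d$ variables;
\item if the answers to the choose queries on a path are compatible, they involve fewer than $k$ variables.
\end{itemize}
These hold at internal nodes as well as at leaves, since we can always continue to a leaf with compatible answers.

\textbf{The play against $A$:} The other agents put the whole length of every cell they cut into one part. A holder follows the common mark at a node that is not a query, and answers queries as described below. Recipients and observers otherwise move arbitrarily. We ignore cells of length zero, so all the cells that we consider are regular.

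For each current cell $\alpha$, let $Y_\alpha$ be the set of variables involved in its relevant cut queries, and let $H_\alpha=\cl(Y_\alpha)$. The \emph{load} of a variable $y$ is the total length of the cells with $y\in H_\alpha$. Loads never decrease. Let $Y$ consist of the variables involved in choose queries so far and the variables with load greater than $1/(3k)$. Put $G=\cl(Y)$.

We maintain one robust assignment $g$ on $G$, and for each cell a good assignment $h_\alpha$ on $H_\alpha$, which its parts inherit. All are initially empty. At a query to a holder $u$ of $y$, we do the following.
\begin{enumerate}
\item Update the sets and loads above to include this query.
\item Extend $g$ to the new $G$ by Lemma~\ref{lem:closure}(a).
\item If the query cuts $\alpha$, extend $h_\alpha$ to the new $H_\alpha$ by Lemma~\ref{lem:closure}(b), using the new $g$.
\item If $u$ is fixed, answer $\rho(y)$. Otherwise answer $\rho(y)\oplus g(y)$ at a choose query, and $\rho(y)\oplus h_\alpha(y)$ at a query that cuts $\alpha$.
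\end{enumerate}
We must check that the sets in step 1 are small. All earlier answers are compatible, and the present query has a compatible answer. So $|Y_\alpha|<d$ and $|H_\alpha|\le5d$ for every cell. The loads therefore sum to at most $5d$, and at most $15dk$ of them exceed $1/(3k)$. Hence $|Y|\le k+15dk\le\varepsilon m-1$, as required.

\textbf{The allocation:} At the leaf, say that $\alpha$ \emph{dissents} on $y$ if $y\in G\cap H_\alpha$ and $h_\alpha(y)\ne g(y)$. By step 3, the value $h_\alpha(y)$ must then have been set before the query at which $y$ entered $G$. Just before that query, the load of $y$ was at most $1/(3k)$. So the cells that dissent on $y$ have total length at most $1/(3k)$.

Fewer than $k$ variables are involved in choose queries. Thus cells of total length at least $2/3$ dissent on none of them. Let $\alpha$ be such a cell, and let $f$ combine $h_\alpha$ and $g$ as in Lemma~\ref{lem:closure}(c). In the record of $\alpha$, every answer of the fixed holder of $y$ is $\rho(y)$, and every answer of the other holder is $\rho(y)\oplus f(y)$. So no holder has two answers. The record contains no pattern either, since $f$ would falsify its clause.

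By $(*)$, all these cells go to $z$. As $A$ receives nothing, its envy is at least $2/3$, contradicting its guarantee.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Converting extended BC protocols to BC protocols, and converting BC protocols to BC protocols with cuts before choices, each require size $2^{\Omega(\sqrt s)}$ on some protocols with $s$ nodes and $O(s)$ agents. If the output has $s^{O(1)}$ leaves, it must make $2^{\Omega(s/\log s)}$ cuts in some play.
\end{corollary}

\begin{proof}
In Theorems~\ref{thm:first} and~\ref{thm:ext} we have $s=\Theta(m)$. The first claim follows because the size is at least $\max(K,L)$. For the second, substitute $\log L=O(\log s)$.
\end{proof}

\subsection{GCC Protocols}\label{sec:gcc}

One if-else node can find a falsified clause directly. We show that choose nodes cannot imitate this cheaply, however many cuts accompany them.

\begin{theorem}\label{thm:gcc}
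For all large $m$ there is a GCC protocol, in the more extensive reading, with $\Theta(m)$ nodes and agents, such that every extended BC protocol preserving it has $2^{\Omega(m)}$ leaves. Each of its if-else conditions has constant length.
\end{theorem}

\begin{proof}
\textbf{Construction:} The agents are the holders of $\Phi$, a pair $(p_\pi,q_\pi)$ for each pattern, and $m$ observers. Each holder $u$ makes two cuts $x_u,x_u'$ in $[0,1]$. Its bit is $0$ if $x_u\le x_u'$ and $1$ otherwise. An if-else node selects the first pattern $\pi$ contained in these bits, using fourteen comparisons per branch. Pair $\pi$ then divides the whole cake by cut-and-choose, which takes a constant number of nodes.

The members of each pair can guarantee no envy towards each other. For either $b$, holder $u$ can guarantee no envy towards all pairs $\pi$ with $\pi(u)=1-b$.

\textbf{Lower bound:} By Theorem~\ref{thm:upper}, it suffices to consider a preserving BC protocol. Suppose $7\log L\le\varepsilon m-1$. By Lemmas~\ref{lem:prune} and~\ref{lem:plan}, we may assume that only the pairs receive cells, that observers make no choices, and that each holder has plans $\sigma_u^0,\sigma_u^1$ for its two guarantees.

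We select a path from the root. Along it we maintain a set $Y$, initially empty, a robust assignment $g$ on $\cl(Y)$, and bits $b_u$ for some of the holders. Choose nodes are handled as follows.
\begin{itemize}
\item At a node of pair $\pi$, make a light choice and add the seven variables of its clause to $Y$.
\item At a node of holder $u$, follow the common mark if its plans agree. Otherwise follow $\sigma_u^{b_u}$, first defining $b_u$ if necessary. To define it, let $y$ be the variable of $u$ and let $u'$ be the other holder of $y$. If $b_{u'}$ is undefined, pick $b_u$ so that the choice is light, and add $y$ to $Y$. If $b_{u'}$ is defined, then $y\in Y$ already, and we set $b_u=b_{u'}\oplus g(y)$.
\end{itemize}
The set $Y$ grows only at light choices, so $|Y|\le7\log L$. It stays small, and Lemma~\ref{lem:closure}(a) lets us extend $g$ each time. At the leaf, define the remaining bits so that the two bits of each $y\in\cl(Y)$ have XOR $g(y)$. If pair $\pi$ has a choice on the path, then $g$ satisfies its clause, so these bits do not contain $\pi$.

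Now play along this path. Each holder $u$ puts the whole length of every cell it cuts into the part marked by $\sigma_u^{b_u}$. Pairs with no choice on the path follow their strategies, and the other agents cut arbitrarily. A final cell of positive length obeys every $\sigma_u^{b_u}$, so it goes to a pair whose pattern is contained in the bits. That pair has made no choice, contrary to Lemma~\ref{lem:pair}.
\end{proof}

\section{Conclusions and Future Work}

\subsection{Conclusion}

Models that express the same envy guarantees can differ greatly in how concisely they do so. When the number of agents may grow, each of four features can save a superpolynomial factor in size: merging branches, cutting after a choice, ignoring earlier cuts, and testing the order of cuts. For intervals whose endpoints have a fixed order, the factorial cost of removing ignored cuts is avoidable. At most $2^s$ nodes suffice, even with all cuts placed first.

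\subsection{Future Work}

\paragraph{The remaining gap}
The two conversions in Corollary~\ref{cor:tradeoff} cost between $2^{\Omega(\sqrt s)}$ and $2^s$. By our trade-offs, a conversion of size $2^{O(\sqrt s)}$ would have to produce $2^{\Omega(\sqrt s)}$ leaves. We do not know whether one exists.

\paragraph{Few agents}
Our examples use a number of agents proportional to their size. It remains open whether polynomial conversions exist for each fixed number of agents.

\paragraph{Weaker notions of equivalence}
The proof of Theorem~\ref{thm:upper} applies to all four notions of equivalence in~\cite{GI}. Our lower bounds use simultaneous bounds on envy, so they do not settle the cost of conversion under value, total envy or pair-wise envy equivalence.

\end{document}
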